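\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\norm#1{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\half}{\tfrac12}

\title{The Polyak-\L{}ojasiewicz Condition in Low Dimensions:\\ Where Acceleration Ends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the descent inequality and the Polyak-\L{}ojasiewicz (PL) inequality, gradient descent halves the sub-optimality in $O(\kappa)$ steps, where $\kappa$ is the condition number. This is known to be optimal when the dimension grows with $\kappa$. We find the optimal exponent of $\kappa$ for deterministic methods in every fixed dimension: it is $0$ on the line, $1/2$ in the plane, and $1$ from dimension three on. We then give a randomized method that needs only $O(\kappa^{3/4})$ queries in dimension three, so acceleration is possible there but only with randomness. The same method finds a $\tau$-stationary point of any smooth lower-bounded function on $\R^3$ in $O(\tau^{-3/2})$ queries, improving on the $O(\tau^{-2})$ of gradient descent. The upper bounds and the planar lower bound hold for functions with a Lipschitz gradient. The three-dimensional lower bound uses a minimum of finitely many quadratics.
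\end{abstract}

\section{Story of the Problem}

This paper is about one question:
\begin{quote}
``\emph{How many variables does a PL function need before gradient descent (GD) is the best we can do?}''
\end{quote}
On a smooth strongly-convex function, GD halves the sub-optimality in $O(\kappa)$ steps. Nesterov's method needs $O(\sqrt\kappa)$ steps, and in a fixed dimension cutting-plane methods need $O(\log\kappa)$~\cite{NY}. The PL condition~\cite{Polyak,KNS} keeps the first guarantee without requiring convexity.

The retrospective of Karimi, Nutini and Schmidt~\cite{Retro} records two criticisms of the condition that pull in opposite directions. One is that PL functions are essentially strongly convex, a view supported by recent structure theorems~\cite{BCR}. The other is that they cannot be accelerated~\cite{YFL}. However, the hard function behind the second criticism has at least as many variables as the method has queries. The retrospective also shows that dimension matters for the geometry. On the line PL implies the restricted secant inequality, while in the plane a spiral ``toilet flush'' function satisfies PL although its negative gradient can point away from the solution. Here we work out how dimension affects the \emph{cost} of minimization.

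\subsection{The Two Inequalities}

Polyak's proof of linear convergence uses two properties of a function $f:\R^d\to\R$ with finite infimum $f^*$. At each $x$ there is a vector $g(x)$ with
\begin{align}
f(y)&\le f(x)+\langle g(x),y-x\rangle+\tfrac L2\norm{y-x}^2\quad\text{for all }y,\label{eq:D}\\
\half\norm{g(x)}^2&\ge\mu\,(f(x)-f^*).\label{eq:PL}
\end{align}
Together they show that the step $x-g(x)/L$ multiplies the sub-optimality by at most $1-1/\kappa$, where $\kappa=L/\mu$.

The main example is a PL function with an $L$-Lipschitz gradient, with $g=\nabla f$. But~\eqref{eq:D} only limits curvature from above, so it also allows concave kinks. These appear in squared distances to closed sets~\cite{Garrigos} and in Moreau envelopes of non-convex functions, for which GD is the proximal-point method. In all cases $f$ is continuous, since $f-\frac L2\norm{\cdot}^2$ is finite and concave.

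\subsection{Contributions}

\begin{enumerate}
\item We show that three dimensions are enough to make GD optimal among deterministic methods under~\eqref{eq:D} and~\eqref{eq:PL}, up to logarithmic factors in $\kappa$.
\item We show that two dimensions are not enough. The deterministic cost in the plane is $\Theta(\sqrt\kappa)$, with or without a Lipschitz gradient. Planar PL functions thus admit Nesterov's rate, but nothing like the $\log\kappa$ rate of planar convex functions.
\item We give a randomized method that beats the three-dimensional lower bound by a power of $\kappa$. It does not need PL to find a stationary point. To our knowledge it is the first method to improve the exponent of GD for unconstrained smooth problems in $\R^3$.
\end{enumerate}

\section{Complexity in Each Dimension}

\subsection{Definitions}

\begin{enumerate}
\item \textbf{Function classes.} The class $\mathcal P_d(\kappa)$ contains the pairs $(f,g)$ on $\R^d$ satisfying~\eqref{eq:D} and~\eqref{eq:PL} with $L/\mu=\kappa$. The \emph{smooth} subclass $\mathcal S_d(\kappa)$ also requires that $g=\nabla f$ is $L$-Lipschitz.
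\item \textbf{Methods.} A method is given $L$, $\mu$, a point $x_0$ and a bound $\Delta\ge f(x_0)-f^*$. By~\eqref{eq:PL} one can always use $\Delta=\norm{g(x_0)}^2/(2\mu)$. A \emph{query} at $x$ returns $f(x)$ and $g(x)$. Queries may be placed anywhere, and the output counts as a query.
\item \textbf{Halving cost.} This is the number of queries needed, in the worst case over the class, to output an $x$ with $f(x)-f^*\le\Delta/2$. Repeating a halving method $\lceil\log_2(1/\epsilon)\rceil$ times gives accuracy $\epsilon\Delta$.
\end{enumerate}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
The following hold for all sufficiently large $\kappa$, with absolute constants.
\begin{itemize}
\item[(a)] The deterministic halving cost on $\mathcal P_1(\kappa)$ is $O(\log\kappa)$.
\item[(b)] The deterministic halving cost is $\Theta(\sqrt\kappa)$ on both $\mathcal P_2(\kappa)$ and $\mathcal S_2(\kappa)$.
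\item[(c)] For $d\ge3$ and $0<\epsilon\le\half$, every deterministic method that reaches accuracy $\epsilon\Delta$ on $\mathcal P_d(\kappa)$ needs
\[
\Omega\left(\frac{\kappa}{\log^4\kappa}\left(1+\frac{\log(1/\epsilon)}{\log\kappa}\right)\right)
\]
queries in the worst case.
\item[(d)] On $\mathcal P_3(\kappa)$, and hence on $\mathcal S_3(\kappa)$, there is a randomized halving method that is always correct and makes $O(\kappa^{3/4})$ queries in expectation.
\end{itemize}
\end{theorem}

GD uses $O(\kappa\log(1/\epsilon))$ queries, so (c) is tight up to powers of $\log\kappa$. Part (d) comes from a result that does not assume PL.

\begin{theorem}\label{thm:stat}
Fix $d\ge3$. Suppose that~\eqref{eq:D} holds and that $f(x_0)-f^*\le\Delta$. For every $\tau>0$, a randomized method finds a point with $\norm{g(x)}<\tau$ using
\[
O\big(1+(L\Delta/\tau^2)^{d/4}\big)
\]
queries in expectation, where the constant depends only on $d$.
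\end{theorem}

To obtain (d), take $\tau^2=\mu\Delta/2$. Then $L\Delta/\tau^2=2\kappa$, and $\norm{g(x)}<\tau$ implies $f(x)-f^*<\Delta/4$.

We prove Theorem~\ref{thm:stat} in Appendix~\ref{app:rand} and the upper bounds in (a) and (b) in Appendix~\ref{app:trap}. The lower bounds are in Appendices~\ref{app:plane} and~\ref{app:three}. For the upper bounds we replace $f(x)$ by $(L/\tau^2)f(\tau x/L)$ and $g(x)$ by $g(\tau x/L)/\tau$. This gives the normalization
\begin{equation}\label{eq:norm}
L=1,\qquad\tau=1,\qquad f(x_0)-f^*\le t,
\end{equation}
where $t$ is the original value of $L\Delta/\tau^2$.

The exponents have an informal explanation in these units. A descent path has length $O(t)$, and a grid of spacing about $\sqrt t$ is enough to detect a drop of order $t$. A cut through the relevant region therefore contains about $t^{(d-1)/2}$ grid points, which matches the cost of GD when $d=3$. The whole region contains about $t^{d/2}$ grid points, and random sampling lets us pay only the square root of this number.

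\section{Criticisms}

\begin{itemize}
\item \textbf{The three-dimensional hard function is not differentiable.} Our adversary does not keep sublevel sets simply connected, so smoothing its kinks may create saddle points. We do not settle the deterministic cost on $\mathcal S_d(\kappa)$ for $d\ge3$. Part (c) does show that a deterministic method with a better exponent on that class would have to use more than~\eqref{eq:D} and~\eqref{eq:PL}.
\item \textbf{The exponent $3/4$ may not be optimal.} We prove no randomized lower bound. Theorem~\ref{thm:stat} also gives no gain over GD when $d\ge4$.
\item \textbf{These are not momentum methods.} Both methods search grids using function values, and their constants are large. We use ``acceleration'' only to mean a smaller exponent of $\kappa$.
\end{itemize}

\section{Related Works}

\begin{itemize}
\item \textbf{Lower bounds under PL}: Yue, Fang and Lin~\cite{YFL} prove that deterministic methods need $\Omega(\kappa\log(1/\epsilon))$ queries on smooth PL functions, in a dimension of the same order. Masiha, Kiyavash and Thiran~\cite{MKT} study dimension-free lower bounds under generalized PL conditions.
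\item \textbf{Acceleration under extra assumptions}: Faster rates are known under quasar convexity~\cite{HSS} and aiming conditions~\cite{GW,Hermant}. These restrict the direction of the gradient, while we restrict only the dimension.
\item \textbf{Stationary points in fixed dimension}: This is the closest earlier work. Vavasis~\cite{Vavasis} and Bubeck and Mikulincer~\cite{BM} study functions on a cube. Hollender and Zampetakis~\cite{HZ} obtain $\Theta(1/\tau)$ for unconstrained planar problems, but their trapping approach gives no gain over GD in $\R^3$. The method in Appendix~\ref{app:trap} is their parallel trap, and we include a proof to show that~\eqref{eq:D} suffices. Hiding a valley from the method goes back to~\cite{HPV,Vavasis}. In Appendix~\ref{app:plane} the valley must also be short and belong to a globally PL function. On the line, randomness is known to help when function values are unavailable~\cite{CBS}.
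\item \textbf{Local search on graphs}: Sampling and then descending from the best sample is due to Aldous~\cite{Aldous}. Appendix~\ref{app:rand} applies this idea recursively, using a short descent to gain enough height to flood a much coarser grid. Its distance penalties are in the spirit of Ekeland's principle~\cite{Ekeland}.
\item \textbf{Avoiding obstacles}: Lemma~\ref{lem:barrier} uses the lowest-surface construction from Lipschitz percolation~\cite{DDGHS}. The nested cubes of Appendix~\ref{app:three} resemble strategies for Conway's angel game in three dimensions~\cite{BL,Kutz}. In our game the obstacles also grow as the adversary descends.
\end{itemize}

\appendix

\section{Randomized Acceleration}\label{app:rand}

We prove Theorem~\ref{thm:stat} under the normalization~\eqref{eq:norm}. Constants in this section depend only on $d$. Set
\[
h_j=2^j,\qquad e_j=d\,h_j^2,\qquad\delta_j=9e_j,
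\]
and note that $\delta_{j-1}>2e_j$. Let $J\ge0$ be minimal with $\delta_J>t$. Define
\[
\lambda_j=\frac1{8(J-j+1)^2},\qquad\Lambda_j=\sum_{i=j+1}^J\lambda_i<\frac14.
\]

The method works with functions $F$ obtained from $f$ by adding known continuous penalties and by setting the value to $+\infty$ outside known closed sets. Evaluating such an $F$ takes at most one query. Call $(F,x)$ \emph{$j$-admissible} if $F(x)<\infty$ and
\begin{equation}\label{eq:adm}
F(q)\le F(p)+\langle g(p),q-p\rangle+\half\norm{q-p}^2+\Lambda_j\norm{q-p}
\end{equation}
whenever $F(p)\le F(x)$ and $\norm{q-p}_\infty\le h_j$.

We define a procedure $A_j$ on $j$-admissible pairs. It either \emph{returns} a point with $F$-value at most $F(x)-\delta_j$, or \emph{halts} the entire method at a point with $\norm g<1$. The pair $(f,x_0)$ is $J$-admissible and $\delta_J>t$. So $A_J(f,x_0)$ cannot return, and it halts with the point we want.

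\medskip\noindent\textbf{The procedure $A_0$.} Start at $p=x$. Halt if $\norm{g(p)}<1$, and otherwise move to $p-g(p)/\norm{g(p)}$. By~\eqref{eq:adm}, each move lowers $F$ by at least $1-\frac12-\frac14$. Return after $4\delta_0$ moves.

\medskip\noindent\textbf{The procedure $A_j$ for $j\ge1$.} Write $h=h_j$ and $e=e_j$, and let $G=F+\lambda_j\norm{\cdot-x}$. Let $B$ be the cube centred at $x$ with half-width $\delta_j/\lambda_j+h$, and let $V=\operatorname{vol}(B)/h^d$.
\begin{enumerate}
\item \emph{Sample.} Draw $n=\lceil\sqrt V\rceil$ independent uniform points of $B$. Let $y$ minimize $G$ over these points and $x$.
\item \emph{Descend.} Let $z=A_{j-1}(G,y)$.
\item \emph{Flood.} Call $c\in h\Z^d$ \emph{wet} if $G(c)\le G(z)+e$. Call two grid points adjacent if their $\ell_\infty$-distance is at most $3h$. Find a wet corner of a grid cell containing $z$, and explore its connected component $W$ of wet points. If a wet point with $F(c)\le F(x)-\delta_j$ is found, return it.
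\item \emph{Trap.} If the exploration ends without returning, let $w$ minimize $G$ over $W\cup\{z\}$. Let $U$ be the set of points within $\ell_\infty$-distance $2h$ of $W$. Let $G'$ equal $G$ on $U$ and $+\infty$ elsewhere, and call $A_{j-1}(G',w)$.
\end{enumerate}

\noindent\textbf{The procedure is correct.} Suppose $G(p)\le F(x)$. Then $F(p)\le F(x)$, so $G$ satisfies~\eqref{eq:adm} at $p$ with radius $h$ and constant $\Lambda_j+\lambda_j=\Lambda_{j-1}$. Since $G(y)\le G(x)=F(x)$, the call in Step 2 is admissible. For such $p$ we also get
\begin{equation}\label{eq:halfcube}
G(q)\le G(p)+e\qquad\text{if }\norm{q-p}_\infty\le h\text{ and }\langle g(p),q-p\rangle\le0,
\end{equation}
because $dh^2/2+\sqrt d\,h/4\le e$. A point $p$ is a convex combination of the corners of its cell, so~\eqref{eq:halfcube} applies to at least one corner. Taking $p=z$ gives the wet corner needed in Step 3.

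Now suppose that Step 4 is reached, and let $G'(p)\le G'(w)$. Then $p\in U$ and $G(p)\le G(z)$. Some corner $c$ of the cell of $p$ has $G(c)\le G(p)+e$. This corner is wet and within $\ell_\infty$-distance $3h$ of $W$, so it belongs to $W$. There are two consequences. First, the $\ell_\infty$-ball of radius $h$ around $p$ lies in $U$, so $(G',w)$ is $(j-1)$-admissible. Second,
\[
G'(p)\ge G(c)-e\ge G'(w)-e>G'(w)-\delta_{j-1}.
\]
Hence the call in Step 4 cannot return, and it halts.

\medskip\noindent\textbf{The flood is small.} By Step 2, each wet point $c$ satisfies
\[
G(c)+e\le G(y)-\delta_{j-1}+2e<G(y)\le F(x).
\]
If $c$ is found and not returned, then $\lambda_j\norm{c-x}=G(c)-F(c)<\delta_j$. So the cube of side $h$ centred at $c$ lies in $B$. By~\eqref{eq:halfcube}, at least half of this cube lies in
\[
S=\{p\in B:G(p)<G(y)\}.
\]
These cubes have disjoint interiors, so Step 3 makes $O(1+\operatorname{vol}(S)/h^d)$ queries.

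A fresh uniform point of $B$ can lie in $S$ only if it is strictly better than all $n$ samples. By symmetry this has probability at most $1/(n+1)$. Thus $\mathbb E\operatorname{vol}(S)/h^d\le V/(n+1)\le\sqrt V$.

\medskip\noindent\textbf{Total cost.} We have $V=O((2^j/\lambda_j)^d)$. The worst-case expected cost $T_j$ of $A_j$ therefore satisfies $T_0=O(1)$ and
\[
T_j\le2T_{j-1}+C\,2^{jd/2}(J-j+1)^d.
\]
Since $d\ge3$, unrolling gives
\[
T_J\le C'\,2^{Jd/2}\sum_{k\ge0}2^{k(1-d/2)}(k+1)^d=O(2^{Jd/2})=O(1+t^{d/4}).
\]
This proves Theorem~\ref{thm:stat}.\qed

\section{Deterministic Acceleration on the Line and in the Plane}\label{app:trap}

We use~\eqref{eq:norm} with $\tau^2=\mu\Delta/2$. Then $t=2\kappa$, and $\norm{g(p)}<1$ implies $f(p)-f^*<t/4$. We need a point with sub-optimality at most $t/2$. We describe the case $d=2$ first.

\medskip\noindent\textbf{The invariant.} We maintain a rectangle $R$, a queried point $x\in R$ and a number $\lambda\le\half$ such that
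\begin{equation}\label{eq:trap}
f(p)+\lambda\norm{p-x}>f(x)\qquad\text{for all }p\in\partial R.
\end{equation}
Initially $x=x_0$, $\lambda=1/4$, and $R$ is the square of side $10t$ centred at $x_0$.

Consider the polygon that starts at $x$ and takes unit steps along $-g$ until $\norm g<1$. By~\eqref{eq:D}, the value at arc length $\ell$ is at most $f(x)-\ell/2$. So the polygon is finite, and by~\eqref{eq:trap} it never meets $\partial R$. Thus $R$ contains a point with sub-optimality below $t/4$.

\medskip\noindent\textbf{Shrinking the rectangle.} Suppose the longest side of $R$ has length $s>\sqrt t/2$. Take the two cuts across $R$ that divide this side into thirds. Query points on both cuts, including the endpoints, with spacing at most $h=\gamma s^{3/4}t^{-1/4}$. Here $\gamma$ is a small absolute constant. Among these points and $x$, let $y$ minimize $f$ subject to $f(y)+\lambda\norm{y-x}\le f(x)$.

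By the triangle inequality,~\eqref{eq:trap} holds with $y$ in place of $x$. Also, each queried point $c$ on the cuts has $f(c)+\lambda\norm{c-y}\ge f(y)$, since otherwise $c$ would be a better choice than $y$. Each point $p$ on a cut has a queried neighbour $c$ within distance $h$ with $\langle g(p),c-p\rangle\le0$. Then $f(c)\le f(p)+h^2/2$, so
\[
f(p)+\lambda\norm{p-y}\ge f(y)-(h^2+h)/2.
\]
Discard the outer third of $R$ that is farther from $y$. The new side is at distance at least $s/6$ from $y$. So the invariant holds for the new rectangle and the point $y$ once we increase $\lambda$ by
\[
6(h^2+h)/s=6\gamma^2(s/t)^{1/2}+6\gamma(st)^{-1/4}.
\]
The length $s$ shrinks by a factor $2/3$ every two steps and ranges over $[\sqrt t/2,10t]$. The increases therefore sum to $O(\gamma)$, which keeps $\lambda\le\half$.

\medskip\noindent\textbf{Finishing.} When $s\le\sqrt t/2$, output the best corner of $R$. For any $p\in R$, some corner $c$ has $\langle g(p),c-p\rangle\le0$ and hence $f(c)\le f(p)+t/4$. So the output has sub-optimality below $t/2$. A step costs $O((st)^{1/4})$ queries, and these costs sum to $O(\sqrt t)$.

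For $d=1$ the rectangle is an interval and each cut is one point, so the total is $O(\log t)$.\qed

\section{The Lower Bound in the Plane}\label{app:plane}

Let $n$ be large, and fix a deterministic method that makes $N\le n/72$ queries $(x_i,y_i)$. We build a smooth PL function with condition number $O(n^2)$ on which it fails to halve. The function has a valley along the graph of a function $u$ that we choose as the queries arrive. In this section $c$ and $C$ are positive absolute constants.

\subsection{Choosing the Valley}

Given a list of queries, call $k\in\R$ \emph{free} if, for every $r>0$, at most $r/12$ of the $x_i$ lie in $(k-r,k+r)$. The non-free points form an open set that grows with the list. This set is covered by intervals $I$ that each contain more than $|I|/24$ of the $x_i$. By the Vitali covering lemma, its measure is at most $72N\le n$.

\begin{lemma}\label{lem:barrier}
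For any list of at most $N$ queries there is a smooth $u:\R\to[0,6N]$ with $|u'|\le1$ and $|u''|\le C$ such that $|u(x_i)-y_i|\ge2$ for all $i$, and $u=0$ within distance $1$ of every free point.
\end{lemma}

\begin{proof}
Start with $v=0$. While some $i$ has $|v(x_i)-y_i|<3$, replace $v$ by
\[
\max\{v,\ y_i+3-|\cdot-x_i|\}.
\]
Each $i$ is used at most once, and each new peak is less than $6$ above the previous value at $x_i$. So the final $v$ is $1$-Lipschitz with values in $[0,6N]$.

Suppose $v(x)>0$. Go from $x$ to the peak that determines $v(x)$. Then go to the peak that determined the previous value there, and continue until the previous value is $0$. This visits $m\ge1$ distinct queries over a total horizontal distance $\ell$, and it shows that $v(x)<6m-\ell$. If $x$ is within distance $2$ of a free point, then $m\le(\ell+2)/12$. This gives $v(x)<2-6m<0$, a contradiction.

Now convolve $v$ with a fixed smooth probability density supported in $[-1,1]$.
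\end{proof}

Set $k_0=n$ and $u=0$ on $(-\infty,n]$. When query $i$ arrives, let $k_i$ be the first point of $[k_{i-1},\infty)$ that is free for queries $1,\dots,i$. On $[k_{i-1},k_i]$, define $u$ by applying Lemma~\ref{lem:barrier} to queries $1,\dots,i-1$. Both endpoints are free for that list, so the pieces join smoothly. After the last query, define $u$ on $[k_N,\infty)$ by applying the lemma to the whole list.

Every point of $[n,k_N)$ is non-free for the whole list, so $k_N\le2n$. Each query now falls into one of two cases:
\begin{equation}\label{eq:two}
x_i<k_i\le2n,\qquad\text{or}\qquad x_i>k_i\ \text{ and }\ |y_i-u(x_i)|\ge2.
\end{equation}
In the first case, $u$ is already fixed near $x_i$ when query $i$ is answered.

\subsection{Building the Function}

Fix a smooth even function $\chi$ that equals $1$ on $[0,\half]$, equals $0$ on $[1,\infty)$, and has $\chi'<0$ on $(\half,1)$. Fix a smooth function $D$ with $0\le D'\le100$ that equals $1$ on $(-\infty,-2]$, has $D'=100$ on $[-1,6]$, and is constant on $[7,\infty)$. Define
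\[
\rho=\sqrt{1+x^2+y^2},\qquad w=1+\rho/n,\qquad F(x,y)=w^2-D(x/n)\,\chi(y-u(x)),
\]
and let $a=-D(2)-300$.

\begin{lemma}\label{lem:slope}
We have $\norm{\nabla F}\ge cw/n$ wherever $F>a$.
\end{lemma}

\begin{proof}
Note that $\nabla(w^2)=(2w/n)(x,y)/\rho$. If $|y-u(x)|\ge1$, then $\nabla F=\nabla(w^2)$ and $x^2+y^2\ge1$, so the claim holds.

Now suppose $|y-u(x)|<1$, so that $|y|\le n/10$. Let $T=\partial_x+u'(x)\partial_y$ be the derivative along the valley. Then $|TF|\le\sqrt2\norm{\nabla F}$ and
\[
TF=T(w^2)-D'\chi/n.
\]
We always have $|T(w^2)|\le3w/n$. If $|x|\ge n/2$, then $|y|\le|x|/5$ and $\rho\le1.05|x|$. In that case $T(w^2)$ has the sign of $x$ and size at least $1.5w/n$. This settles $x\le-n$ and $x\ge7n$. In between we have $w\le8.01$, and there are three cases.

\emph{Case $\chi\le1/200$.} Here $D'\chi/n\le1/(2n)$, so $|TF|\ge w/n$ if $|x|\ge n/2$. If $|x|<n/2$, then $u=0$ and $|y|>\half$. The term $-D\chi'(y)$ in $\partial_yF$ has the sign of $y$, as does $\partial_y(w^2)$. Hence $\norm{\nabla F}\ge\norm{\nabla(w^2)}-1/(2n)\ge(2/\sqrt5-\half)/n$.

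\emph{Case $1/200\le\chi\le199/200$.} Here $|\chi'|\ge c$ and $D\ge1$, so $|\partial_yF|\ge c-17/n\ge c/2$.

\emph{Case $\chi\ge199/200$.} If $x\le6n$, then $TF\le(25-99)/n$. If $x>6n$, we use $D(6)=D(2)+400\le801$ to get $F\le65-0.995D(6)<a$.
\end{proof}

Let $\psi(0)=0$ and $\psi'(s)=\min\{1,\max\{s,0\}\}$. Our function is $f=\psi(F-a)$. It has $f^*=0$ by the last case above.

\medskip\noindent\textbf{The function is smooth and PL.} The Hessian of $F$ is bounded by $C$. The gradient of $F$ is bounded by $C$ on $\{F\le a+1\}$, since $w$ is bounded there. So $\nabla f$ is $C$-Lipschitz. We also have $\psi(s)\le\psi'(s)^2\max\{1,s\}$ and $F-a\le Cw^2$. By Lemma~\ref{lem:slope},
\[
f\le Cw^2\,\psi'(F-a)^2\le C'n^2\norm{\nabla f}^2.
\]
These constants do not depend on $u$, so they can be given to the method in advance.

\medskip\noindent\textbf{The method fails.} In the first case of~\eqref{eq:two}, we answer using the part of $u$ that is already fixed. In the second case, we answer using $\psi(w^2-a)$. Either way the answer agrees with the final $f$ near the query, and $F\ge1-D(2)$ there. So $f>300$ at every query. At the origin we have $f\le502$, so the method fails for this starting point with $\Delta=502$. Taking $n=c\sqrt\kappa$ completes the proof of Theorem~\ref{thm:main}(b).\qed

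\section{The Lower Bound in Three Dimensions}\label{app:three}

It suffices to treat $d=3$, since further variables $x'$ can be added through a term $\half\norm{x'}^2$. We take $L=1$.

The idea is to keep the function low on a large family of segments, so that a query cannot reveal where the descent will continue. Each query spoils only a few of the segments, and the adversary moves along the remaining ones.

\subsection{The Adversary's Moves}

The adversary keeps a growing finite list of \emph{wells} $(p,b)$, with centre $p\in\R^3$ and height $b$. The current function is
\[
f(x)=\min_{(p,b)}\big\{b+\half\norm{x-p}^2\big\}.
\]
We set $g(x)=x-p$ for the oldest well attaining the minimum, so~\eqref{eq:D} holds. There will always be a unique lowest well, called the \emph{head}. Every other well $(p,b)$ will have a \emph{successor} $(p',b')$ in the list with
\begin{equation}\label{eq:succ}
\norm{p-p'}\le1,\qquad b'<b,\qquad b'\le b-2\norm{p-p'}.
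\end{equation}

\noindent\textbf{Successors give PL.} Suppose that a well with a successor attains the minimum at $x$. Then $s=\norm{p-p'}$ is positive, and comparing the two wells at $x$ gives $2s\le s\norm{x-p}+s^2/2$. So $\norm{x-p}\ge1$. If all heights are within $M$ of the head, it follows that
\begin{equation}\label{eq:wellPL}
f(x)-f^*\le M+\half\norm{g(x)}^2\le(2M+1)\cdot\half\norm{g(x)}^2.
\end{equation}
If instead $g(x)$ comes from the head, then $f(x)-f^*=\half\norm{g(x)}^2$. Thus~\eqref{eq:PL} holds with $\kappa=2M+1$.

\medskip\noindent\textbf{Open points give consistency.} A query $x_i$ with answer $v_i$ \emph{closes} the point $p$ at level $a$ if
\[
v_i\ge a+\half\norm{x_i-p}^2.
\]
It closes a set if it closes a point of the set. A set is \emph{open} at level $a$ if no query so far closes it. If $p$ is open at level $a$, then adding a well $(p,b)$ with $b\ge a$ leaves $f$ and $g$ unchanged near all earlier queries. We only add wells of this kind, so every answer agrees with the final function.

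\medskip\noindent\textbf{Moving the head.} To \emph{move} the head along a path in $\Z^3$, we add a well at each successive point, each one $2$ lower than the last. To \emph{lower} the head, we add a lower well with the same centre. Both operations preserve~\eqref{eq:succ}.

\subsection{Networks of Segments}

A \emph{cube of side $r$} is a translate of $\{1,\dots,r\}^3$ in $\Z^3$. Its \emph{segments} are its $3r^2$ axis-parallel lines of $r$ points. The \emph{deficiency} of a family of segments is the number of missing segments divided by $r^2$. A family is a \emph{network} if any two points of its union are joined within the union by a lattice path of length at most $9r$.

\begin{lemma}[Pruning]\label{lem:prune}
A family with deficiency $\beta<\half$ contains a network with deficiency at most $\beta+12\beta^2$.
\end{lemma}

\begin{proof}
A \emph{slice} is obtained by fixing one coordinate, and it contains $2r$ segments. Call it good if fewer than $r/2$ of them are missing. In each orientation at most $2\beta r<r$ slices are bad. Keep the members of the family that lie in a good slice. Each segment is the intersection of two slices, so at most $3(2\beta r)^2$ segments are dropped.

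A good slice contains kept segments in both of its directions. So any two points on its kept segments are joined using at most three segments. Now take two perpendicular good slices. Through each of the $r$ points of their common line, each slice has one segment perpendicular to that line. Fewer than $r$ of these segments are missing in total, so at some point both are present. Finally, two parallel good slices are linked by a perpendicular one. Nine segments therefore always suffice.
\end{proof}

\begin{lemma}[One query closes few segments]\label{lem:annulus}
Suppose that every point of a family of segments in a cube of side $r$ is the centre of a well with height at most $a+M$. Then a query answered by the current function closes at most $3(2\pi M+16r)$ of these segments at level $a$.
\end{lemma}

\begin{proof}
Let $x$ be the query and $v$ the answer. A closed segment $S$ of the family satisfies
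\[
v-a-M\le\half\operatorname{dist}(x,S)^2\le v-a,
\]
where the left inequality comes from the wells on $S$. Fix one of the three directions and index its segments by their position $q\in\Z^2$. Then
\[
\operatorname{dist}(x,S)^2=\norm{x_\perp-q}^2+\zeta,
\]
where $x_\perp$ is the projection of $x$ along that direction and $\zeta$ does not depend on $q$. So $q$ lies in an annulus or disc with area at most $2\pi M$.

The half-open unit square centred at $q$ either lies in this set or meets one of its at most two boundary circles. A circle consists of four monotone arcs, so it meets at most $8r$ of the $r^2$ squares.
\end{proof}

This bound does not depend on where the query is or on how large its answer is. We will have $M$ of order $r$ up to a logarithm, so nearly $r$ queries are needed to close a constant fraction of the segments.

\subsection{The Recursive Strategy}

Let $J$ be a large integer, and set
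\[
H_j=60(j+1)2^j,\qquad\theta=\frac1{600J^2}.
\]
Then $H_j=2H_{j-1}+60\cdot2^j$. Let $j_0$ be minimal with $2^{j_0}\ge5000J/\theta$, and let $q_j=2^{j-j_0}$. We have $2^{j_0}=O(J^3)$, so $j_0<J$. We record three facts about a cube of side $r=2^j$ with $j_0\le j\le J$.
\begin{itemize}
\item[(F1)] If the deficiency is at most $7J\theta$, then pruning adds at most $12(7J\theta)^2\le\theta$ to it. Also, $7J\theta<1/64$.
\item[(F2)] In Lemma~\ref{lem:annulus} with $M=2H_j$, a query closes at most $5000Jr$ segments. So discarding the segments closed by at most $q_j$ queries adds at most $5000J/2^{j_0}\le\theta$ to the deficiency.
\item[(F3)] We can bring the head from any point of a network to any other while descending exactly $20r$, by moving it and then lowering it. This is allowed if the network is open at the final height.
\end{itemize}

\begin{lemma}\label{lem:rec}
Let $j_0\le j\le J$ and $r=2^j$. Let $\N$ be a network in a cube of side $r$ that is open at level $a$ and has deficiency $\beta\le3(J-j)\theta$. Suppose the head is on $\N$ at height $a+H_j$.

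Then the adversary can answer the next $q_j$ queries while adding only wells with heights in $[a,a+2H_j]$. Afterwards the head is at height $a+20r$, on a network $\N'\subseteq\N$ that is open at level $a$ and has deficiency at most $\beta+4\theta$.
\end{lemma}

\begin{proof}
We first \emph{dig} the network. At each of its points $p$ other than the centre of the head, add a well with height $a+H_j+2\ell(p)$, where $\ell(p)\le9r$ is the distance to the head within $\N$. These wells have successors, and their heights are at most $a+2H_j$. So (F2) applies to $\N$ from now on. Every family that we prune below has deficiency at most $\beta+4\theta\le7J\theta$, so (F1) applies too.

\emph{The case $j=j_0$.} There is one query $x$. Before answering it, discard the segments that the current value $f(x)$ would close at level $a$, and prune to obtain $\N'$. Use (F3) on $\N$ to bring the head to $\N'$, and then answer. The value at $x$ has not increased, so $\N'$ is open at level $a$. Its deficiency is at most $\beta+2\theta$. Lower the head to $a+20r$.

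\emph{The case $j>j_0$.} We play two rounds. A round starts with the head on a network $\N_0\subseteq\N$ that is open at level $a$ and has deficiency $\beta_0\le\beta+2\theta$. In the first round $\N_0=\N$.
\begin{enumerate}
\item Restrict $\N_0$ to each of the eight sub-cubes of side $r/2$. The deficiencies of these restrictions average to $\beta_0$. Choose a sub-cube where the deficiency is at most $\beta_0$, and prune to obtain a network $\mathcal M$ in it. Its deficiency is at most $\beta+3\theta\le3(J-j+1)\theta$.
\item Use (F3) on $\N_0$ to bring the head to $\mathcal M$. Write its new height as $a'+H_{j-1}$.
\item Apply the lemma to $\mathcal M$ at level $a'$. This answers $q_{j-1}$ queries and leaves the head on a network $\mathcal M'$ at height $a'+10r$.
\item Discard from $\N_0$ the segments that these queries close at level $a$, and prune. The result $\N_1$ is open at level $a$ and has deficiency at most $\beta_0+2\theta$.
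\item The restriction of $\N_1$ to the sub-cube has deficiency below $4/64$, and $\mathcal M'$ has deficiency below $1/64$. So the two families share a segment. Use (F3) on $\mathcal M'$ to bring the head to that segment. The head is now on $\N_1$ at height $a'$.
\end{enumerate}
The second round starts from the network $\N_1$ of the first. Each round descends by $20r+H_{j-1}$, so the two rounds descend by $H_j-20r$ in total. In particular $a'\ge a$ in both rounds, which justifies Steps 2 and 3. The wells added in Step 3 have heights in $[a',a'+2H_{j-1}]\subseteq[a,a+2H_j]$. We take $\N'$ to be the network $\N_1$ of the second round.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(c)}

Choose the largest $J$ with $4H_J+1\le\kappa$. Then $J=\Theta(\log\kappa)$ and $2^J=\Theta(\kappa/\log\kappa)$, so
\[
q_{J-1}=\Omega(2^J/J^3)=\Omega(\kappa/\log^4\kappa).
\]

\noindent\textbf{One stage.} Take a cube of side $r=2^J$ with all of its segments. Start with a single well at a corner $x_0$, with height $a+H_J$, and set $\Delta=H_J$. Dig the network and play only the first round of Lemma~\ref{lem:rec}. This answers $q_{J-1}$ queries. It leaves the head on a network $\N_1$ that is open at level $a$, at height
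\[
a+H_{J-1}+40r>a+H_J/2.
\]
No answer so far is below this height. If we now lower the head to $a$, every query has sub-optimality above $\Delta/2$. By~\eqref{eq:wellPL} with $M=2H_J$, the function is in $\mathcal P_3(\kappa)$. This proves the case $\epsilon=\half$.

\medskip\noindent\textbf{Many stages.} Instead of lowering the head to $a$, we can start again at a smaller scale. Less than a fraction $1/64$ of the points of the cube lie outside $\N_1$. So some $2\times2\times2$ block lies on $\N_1$. Each point $p$ of the solid unit cube spanned by this block is the mean of a random corner $c$ with $\mathbb E\norm{c-p}^2\le3/4$. For each past query we therefore have
\[
v_i<a+\half\mathbb E\norm{x_i-c}^2\le a+1+\half\norm{x_i-p}^2.
\]
So the whole solid cube is open at level $a+1$.

Let $\sigma=2^{-J}$. Bring the head to a corner of the block and lower it to $a+1+\sigma^2H_J$. Now play a new stage inside the solid cube with floor $a+1$, with lengths multiplied by $\sigma$ and height differences multiplied by $\sigma^2$. This scaling preserves the form of the wells.

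Continue for stages $s=0,\dots,S-1$, whose floors $a_s$ are increasing. At the end, lower the head to $a_{S-1}$. A well of stage $s$ other than the final head has height at most
\[
a_s+2\sigma^{2s}H_J\le f^*+2\sigma^{2s}H_J,
\]
where we assign the head at the start of a stage to that stage. It satisfies the scaled form of~\eqref{eq:succ}, so $\norm{x-p}\ge\sigma^s$ wherever it attains the minimum. The calculation in~\eqref{eq:wellPL} again gives~\eqref{eq:PL} with condition number $4H_J+1\le\kappa$.

All $Sq_{J-1}$ queries have sub-optimality above $\sigma^{2(S-1)}\Delta/2$. This is at least $\epsilon\Delta$ for
\[
S=1+\left\lfloor\frac{\log_4(1/(2\epsilon))}{J}\right\rfloor,
\]
which gives the stated bound.\qed

\end{document}
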